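\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Hidden Concavity of Three Quadratic Forms]{Hidden Concavity of the Upper Image of Three Quadratic Forms and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the shape of the upper image of three real or four Hermitian quadratic forms when it is not convex. With no assumption on the forms, either the upper image or its complement is convex. Nonconvexity occurs exactly when the set of multipliers that produce at least two negative eigenvalues has a connected component inside the nonnegative orthant. This component is a hyperbolicity cone, and its polar is the closure of the complement. For real forms in $n\ge3$ variables we find all these closures: they are the negatives of those joint ranges of definite triples in $n$ variables that contain the orthant. As applications, we show that the associated value function is always convex or concave, and we obtain a theorem of the alternative for three arbitrary quadratic inequalities.
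\end{abstract}

\keywords{Hidden concavity, Quadratic forms, Upper image, Hyperbolicity cone, Theorem of the alternative}
\subjclass[2020]{90C20, 15A63, 52A20, 90C22}

\maketitle

\section{Introduction}

Multiplier rules for systems of quadratic inequalities usually rest on the convexity of a set of attainable values. For quadratic forms $f_i(x)=x^\top A_ix$, $i=1,\ldots,m$, this set is the \emph{upper image}
$$
S:=\{(f_1(x),\ldots,f_m(x)):\ x\in\R^n\}+\R^m_+ .
$$
Write $A(\lambda):=\sum_i\lambda_iA_i$. The set $S$ is convex for $m=2$ by Dines' theorem \cite{Dines}. It is also convex for $m=3$ and $n\ge3$ if the triple is \emph{definite}, that is, if some $A(\lambda)$ is positive definite \cite{Polyak}. Ai, Liang and Yuan \cite{ALY} studied exact conditions under which the usual multiplier rules survive for three real or four Hermitian forms. Recently, Tuan and Huy \cite{TH} proved that, for $m=3$, the set $S$ is convex if and only if $S=\R^3$ or $A(\lambda)\succeq0$ for some nonzero $\lambda\ge0$.

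In the remaining case $\conv S=\R^3$, so separation and the standard semidefinite relaxation give no information. What does $S$ look like then? The example in \cite{TH} is the triple $x_2x_3,\ x_3x_1,\ x_1x_2$. A direct computation shows that the complement of its upper image is the nonpositive orthant with the three edges removed, which is a convex set.

We show that this is the general picture. Let $N$ be the complement of $S$, and let $\Omega$ be the set of all $\lambda$ for which $A(\lambda)$ has at least two negative eigenvalues. For any three real or four Hermitian forms we prove the following.
\begin{enumerate}
\item Either $S$ or $N$ is convex. The set $S$ is nonconvex if and only if $\Omega$ has a connected component $\Lambda$ contained in the nonnegative orthant, and then $\overline N$ is the polar cone of $\Lambda$ (Theorem~\ref{thm_main}).
\item Once the common kernel of the $A_i$ is removed, such a component is a hyperbolicity cone of $\det A(\lambda)$, although $A(\lambda)$ is not positive definite on it (Theorem~\ref{thm_hyp}).
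\item For real forms in $n\ge3$ variables, the cones $-\overline N$ arising from nonconvex upper images are precisely the joint ranges of definite triples in $n$ variables that contain $\R^3_+$ (Theorem~\ref{thm_mirror}).
\end{enumerate}

The closest earlier work is that of Blekherman and Dunbar \cite{BD}, which builds on Agrachev \cite{Agrachev}. They treat three real forms that have no nontrivial common zero and whose curve $\det A(\lambda)=0$ is nonsingular. Using spectral sequences, they show that the curve is hyperbolic, apart from exceptions in low dimension. They also certify infeasibility by a positive definite combination or by the position of a hyperbolicity cone with two negative eigenvalues; see \cite[Theorem~1.1, Proposition~3.4]{BD} and the discussion there. For such triples the formula for $\overline N$ can be read off from their results. Both of their hypotheses fail for the example above. Our proofs of (1) and (2) are elementary, need neither hypothesis, give the convexity of $N$ itself with its boundary points, and cover Hermitian forms. For (3) we use the Helton--Vinnikov theorem \cite{HV} and an existence theorem of Degtyarev, Itenberg and Kharlamov \cite{DIK} for generic curves. The new ingredient there is a compactness argument that reaches every curve, including singular ones.

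The criterion and the formula in (1) also extend to higher rank. Barvinok \cite{Barvinok} proved that, for $n>k\ge2$, a nonempty bounded set of real positive semidefinite matrices cut out by $k(k+1)/2$ linear equations contains a matrix of rank less than $k$. For the same number of inequalities, and without boundedness, Theorem~\ref{thm_main} determines up to boundary the right-hand sides at which this rank reduction fails.

The key step is Lemma~\ref{lem_slide}: a missing value that is enclosed by the image of one subspace stays enclosed while the subspace moves. Deforming the image of a plane is a classical device in convexity proofs for numerical ranges; see, e.g., \cite{AT}.

Section~2 fixes notation and states the results we quote. Section~3 proves the main theorem and gives examples. Section~4 describes the possible complements, and Section~5 contains the applications. We close with two open questions.

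\section{Preliminaries}

Let $\F$ be $\R$ or $\C$. We denote by $\Sy^n$ the real vector space of self-adjoint $n\times n$ matrices over $\F$, with inner product $\langle M,X\rangle=\tr(MX)$ and the associated norm. The polar of a cone $\Lambda\subset\R^m$ is
$$
\Lambda^\circ:=\{y:\ \lambda^\top y\le0\text{ for all }\lambda\in\Lambda\}.
$$

For $M\in\Sy^n$, let $\nu(M)$ be the number of negative eigenvalues. The function $\nu$ is lower semicontinuous and subadditive. We write $M|_P$ for the restriction of the form $x^*Mx$ to a subspace $P$, and call $P$ \emph{$M$-negative} if $M|_P\prec0$. We need three standard facts.
\begin{enumerate}
\item[(P1)] If $\nu(M)\ge k$, every $M$-negative subspace of dimension less than $k$ lies in one of dimension $k$.
\item[(P2)] If $\nu(M)\ge k$, the $M$-negative subspaces of dimension $k$ form a connected subset of the Grassmannian.
\item[(P3)] If $\nu(M)\le1$, $z^*Mz=0$ and $Mz\ne0$, then $M\succeq0$ on the hyperplane $(Mz)^\perp$.
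\end{enumerate}
The first follows from the law of inertia. For (P2), shrink to zero the component in the nonnegative spectral subspace of $M$. This moves any negative subspace, through negative subspaces, into the negative spectral subspace, whose Grassmannian is connected. For (P3), suppose that $w^*Mz=0$ and $w^*Mw<0$. Then $M\succeq0$ on $(Mw)^\perp$, which contains $z$. Hence $Mz$ is orthogonal to $(Mw)^\perp$ and to $w$, so $Mz=0$.

\medskip
A real form $p$ on $\R^m$ is \emph{hyperbolic} with respect to $e$ if $p(e)\ne0$ and $t\mapsto p(te-\lambda)$ has only real roots for every $\lambda\in\R^m$. The component of $\{p\ne0\}$ containing $e$ is its \emph{hyperbolicity cone}. This cone is convex and consists of the $\lambda$ whose smallest root is positive, and its boundary consists of those whose smallest root is zero \cite{Garding}.

The following results are used only for the classification of real triples. A \emph{pencil} here is a real symmetric matrix of linear forms in $\lambda\in\R^3$.
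\begin{enumerate}
\item[(R1)] \cite{HV} If a ternary form $p$ of degree $n$ is hyperbolic with respect to $e$ and $p(e)>0$, then $p=\det B$ for an $n\times n$ pencil with $B(e)\succ0$. For every such pencil the hyperbolicity cone is $\{\lambda:B(\lambda)\succ0\}$.
\item[(R2)] \cite[Theorem~2.1]{Polyak} The joint range of a definite triple on $\R^n$, $n\ge3$, is a closed convex cone.
\item[(R3)] \cite{Nuij} Call $p$ \emph{strictly} hyperbolic if the roots above are simple for all $\lambda\notin\R e$. The strictly hyperbolic forms make up an open set, and every form hyperbolic with respect to $e$ is a limit of them.
\item[(R4)] \cite[3.5.2--3.5.4]{DIK} Let $q$ define a nonsingular plane curve of degree $n\ge4$ with real points. Let $\iota$ be a locally constant integer function on $\{q\ne0\}$ that changes by $\pm1$ across the curve, satisfies $\iota(\lambda)+\iota(-\lambda)=n$, and takes a value other than $(n\pm1)/2$. After an arbitrarily small perturbation of $q$, along which $\iota$ is transported, there is a pencil $A$ whose determinant is a nonzero multiple of $q$ and for which $\nu(A(\lambda))=\iota(\lambda)$ on $\{q\neq0\}$.
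\item[(R5)] \cite{BM} A nonsingular real plane cubic with two real components is real projectively equivalent to $\lambda_1^3+\lambda_2^3+\lambda_3^3=\kappa\lambda_1\lambda_2\lambda_3$ for some $\kappa>3$.
\end{enumerate}

\medskip
Fix an integer $k\ge2$ and put $m:=\dim\Sy^k$. Thus $m=k(k+1)/2$ over $\R$ and $m=k^2$ over $\C$. Given $A_1,\ldots,A_m\in\Sy^n$, let
$$
f_i(x):=x^*A_ix,\qquad \cA(X):=(\langle A_1,X\rangle,\ldots,\langle A_m,X\rangle),
$$
and define
$$
R:=\{\cA(X):\ X\succeq0,\ \rank X<k\},\qquad S:=R+\R^m_+,\qquad N:=\R^m\setminus S.
$$
Note that $\conv R=\{\cA(X):X\succeq0\}$. \emph{Our main case is $k=2$. Then $R$ is the joint range, and $S$ the upper image, of three real or four Hermitian forms.} Finally, let
$$
\Omega:=\{\lambda\in\R^m:\ \nu(A(\lambda))\ge k\}.
$$
Every connected component $\Lambda$ of $\Omega$ is an open cone, and $\nu(A(\lambda))<k$ on $\partial\Lambda$. We call $\Lambda$ an \emph{island} if $\inte\Lambda^\circ\ne\emptyset$. In particular, a component contained in $\R^m_+$ is an island.

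\section{Concavity of the Upper Image}

For a $k$-dimensional subspace $P\subset\F^n$, let $\Sy(P)$ be the $m$-dimensional space of self-adjoint matrices with range in $P$, and set
$$
E_P:=\{\cA(X):\ X\succeq0,\ \range X=P\}.
$$
Since $\lambda^\top\cA(X)=\langle A(\lambda),X\rangle$, we have
\begin{equation}\label{eq_neg}
\lambda^\top y<0\quad\text{whenever $y\in E_P$ and $P$ is $A(\lambda)$-negative.}
\end{equation}
We call $P$ \emph{regular} if $\cA:\Sy(P)\to\R^m$ is bijective. Equivalently, the adjoint map $\lambda\mapsto A(\lambda)|_P$ is a bijection onto the self-adjoint forms on $P$. In that case $E_P$ is an open convex cone and
\begin{equation}\label{eq_bd}
\partial E_P=\{\cA(X):\ X\in\Sy(P),\ X\succeq0,\ \rank X<k\}\subset R.
\end{equation}

We start with the usual rank reduction; see \cite{Pataki}.

\begin{lemma}\label{lem_rank}
Every $y\in(\conv R)\setminus R$ lies in some $E_P$. If $E_P\setminus R\ne\emptyset$, then $P$ is regular.
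\end{lemma}

\begin{proof}
Let $X\succeq0$ have minimal rank $r$ subject to $\cA(X)=y$. Then $r\ge k$. If $\cA(D)=0$ for a nonzero self-adjoint $D$ with $\range D\subset\range X$, then the line $X+\R D$ contains a positive semidefinite matrix of smaller rank. So there is no such $D$. It follows that $\dim\Sy^r\le m$, that $r=k$, and that $\range X$ is regular. If $y\in E_P\setminus R$, we may choose $X$ with range $P$.
\end{proof}

For a component $\Lambda$ of $\Omega$, let $\cG_\Lambda$ be the set of $k$-dimensional subspaces that are $A(\lambda)$-negative for some $\lambda\in\Lambda$. Every regular subspace belongs to some $\cG_\Lambda$.

\begin{lemma}\label{lem_slide}
The set $E_P\setminus R$ is the same for all $P\in\cG_\Lambda$, and it is contained in $\Lambda^\circ$.
\end{lemma}

\begin{proof}
For each $\lambda\in\Lambda$, the $A(\lambda)$-negative subspaces of dimension $k$ form a connected set by (P2). This set meets the corresponding set for every $\lambda'$ close to $\lambda$. As $\Lambda$ is connected, so is $\cG_\Lambda$. Fix $y\notin R$. We show that $\mathcal Y:=\{P\in\cG_\Lambda:y\in E_P\}$ is open and closed in $\cG_\Lambda$.

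If $P\in\mathcal Y$, then $P$ is regular by Lemma~\ref{lem_rank}. Hence every $Q$ near $P$ is regular, and the solution $X\in\Sy(Q)$ of $\cA(X)=y$ depends continuously on $Q$. It remains positive definite on $Q$, so $\mathcal Y$ is open.

Next let $P_j\in\mathcal Y$ converge to $P\in\cG_\Lambda$, and write $y=\cA(X_j)$ with $X_j\succeq0$ and $\range X_j=P_j$. Choose $\lambda$ such that $P$ is $A(\lambda)$-negative. There is $c>0$ such that, for all large $j$,
$$
\lambda^\top y=\langle A(\lambda),X_j\rangle\le-c\tr X_j .
$$
Thus $(X_j)$ is bounded. A limit point $X$ satisfies $X\succeq0$, $\range X\subset P$ and $\cA(X)=y$. Since $y\notin R$, it has rank $k$, and so $P\in\mathcal Y$.

This proves the first assertion. The second follows from it and \eqref{eq_neg}.
\end{proof}

In the other direction, every island produces missing values.

\begin{lemma}\label{lem_island}
If $\Lambda$ is an island, then $\inte\Lambda^\circ\subset E_P\setminus R$ for every $P\in\cG_\Lambda$.
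\end{lemma}

\begin{proof}
Let $y\in\inte\Lambda^\circ$. There is $c>0$ such that
\begin{equation}\label{eq_c}
\lambda^\top y\le-c\|\lambda\|\qquad\text{for all }\lambda\in\overline\Lambda.
\end{equation}
Let $P\in\cG_\Lambda$. The convex set $\{\lambda:A(\lambda)|_P\prec0\}\subset\Omega$ meets $\Lambda$, so it lies in $\Lambda$. Taking closures gives
$$
K_P:=\{\mu:\ A(\mu)|_P\preceq0\}\subset\overline\Lambda.
$$
By \eqref{eq_c}, $K_P$ contains no line. Hence $\mu\mapsto A(\mu)|_P$ is injective, and $P$ is regular. Write $y=\cA(Y)$ with $Y\in\Sy(P)$. By \eqref{eq_c}, $Y$ has negative inner product with every nonzero negative semidefinite form on $P$. Therefore $Y$ is positive definite on $P$, that is, $y\in E_P$.

Suppose that $y\in R$, say $y=\cA(VV^*)$ with $V\in\F^{n\times(k-1)}$. Put
$$
M(\lambda):=V^*A(\lambda)V,\qquad T:=\{\lambda\in\Lambda:\ \lambda^\top y=-1\},
$$
and let $g(\lambda)$ be the squared distance from $M(\lambda)$ to the positive semidefinite cone. On $T$ we have $\tr M(\lambda)=-1$, so $g_0:=\inf_Tg>0$.

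Fix $\lambda\in T$ and split $M(\lambda)=M_+-M_-$ into its positive and negative parts, so that $g(\lambda)=\|M_-\|^2$. The subspace $U:=V(\range M_-)$ is $A(\lambda)$-negative and has dimension less than $k$. By (P1) it lies in an $A(\lambda)$-negative subspace $Q\in\cG_\Lambda$, which is regular by the first paragraph. Hence there is a nonzero $\mu\in K_Q$ with $A(\mu)|_U=0$. By \eqref{eq_c} we may scale it so that $\mu^\top y=-1$. Then $\|\mu\|\le1/c$, so $\|M(\mu)\|^2\le C$ for a constant $C$ independent of $\lambda$.

For $0<t<1$ put $\lambda_t:=(1-t)\lambda+t\mu$. The subspace $Q$ is $A(\lambda_t)$-negative, so $\lambda_t\in T$. Since $\langle M(\mu),M_-\rangle=0$,
$$
g_0\le\|M(\lambda_t)-(1-t)M_+\|^2=\|tM(\mu)-(1-t)M_-\|^2\le(1-t)^2g(\lambda)+Ct^2 .
$$
Taking the infimum over $\lambda\in T$ gives $(2-t)g_0\le Ct$. This is impossible for small $t$, so $y\notin R$.
\end{proof}

For $k=2$ we can also control boundary points, and we find that every hole in the joint range is convex.

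\begin{proposition}\label{prop_holes}
Let $k=2$. If $P\in\cG_\Lambda$ and $E_P\setminus R\ne\emptyset$, then
\begin{equation}\label{eq_cap}
E_P\setminus R=\bigcap_{Q\in\cG_\Lambda}E_Q .
\end{equation}
Consequently, every connected component of $(\conv R)\setminus R$ is convex.
\end{proposition}

\begin{proof}
Lemma~\ref{lem_slide} gives the inclusion ``$\subset$'', and then Lemma~\ref{lem_rank} shows that every $Q\in\cG_\Lambda$ is regular. Suppose that a point $y=\cA(xx^*)$ of $R$ belongs to the intersection, and let $\lambda\in\Lambda$. By \eqref{eq_neg} we have $x^*A(\lambda)x<0$, so by (P1) the vector $x$ lies in some $Q\in\cG_\Lambda$. Now \eqref{eq_bd} gives $y\in\partial E_Q$, although $y$ lies in the open set $E_Q$. This proves \eqref{eq_cap}.

The nonempty sets $E_P\setminus R$ are therefore convex. They cover $(\conv R)\setminus R$ by Lemma~\ref{lem_rank}, and they are open and closed in it by \eqref{eq_bd}. Hence they are its components.
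\end{proof}

We come to the main theorem. For three real forms, the fact that (i) and (ii) characterize convexity is the theorem of \cite{TH}. Our concern is case (iii).

\begin{theorem}\label{thm_main}
Exactly one of the following conditions holds:
\begin{enumerate}
\item[(i)] $A(\lambda)\succeq0$ for some $\lambda\in\R^m_+\setminus\{0\}$;
\item[(ii)] $S=\R^m$;
\item[(iii)] $\Omega$ has a connected component contained in $\R^m_+$.
\end{enumerate}
The set $S$ is nonconvex if and only if \textnormal{(iii)} holds. In that case every component $\Lambda\subset\R^m_+$ of $\Omega$ satisfies
\begin{equation}\label{eq_polar}
\inte\Lambda^\circ\subset N\subset\Lambda^\circ,\qquad\text{and so}\qquad \overline N=\Lambda^\circ .
\end{equation}
If moreover $k=2$, then $N$ is convex.
\end{theorem}

\begin{proof}
We have $N-\R^m_+\subset N$. Any two points of $N$ have a common lower bound, so $N$ is connected. It does not meet $R$. Hence Lemma~\ref{lem_rank}, \eqref{eq_bd} and Lemma~\ref{lem_slide} give
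\begin{equation}\label{eq_trap}
P\in\cG_\Lambda,\quad N\cap E_P\ne\emptyset\quad\Longrightarrow\quad N\subset E_P\setminus R\subset\Lambda^\circ .
\end{equation}

First suppose that $S$ is not convex. Then $N$ meets $\conv S=\conv R+\R^m_+$, and therefore it meets $\conv R$. By Lemma~\ref{lem_rank}, $N$ meets $E_P$ for a regular $P$, and $P\in\cG_\Lambda$ for some component $\Lambda$. By \eqref{eq_trap}, $\Lambda^\circ$ contains a translate of $-\R^m_+$. This forces $\Lambda\subset\R^m_+$, so (iii) holds.

Conversely, let $\Lambda\subset\R^m_+$ be a component of $\Omega$, and let $P\in\cG_\Lambda$. Since $-\R^m_+\subset\Lambda^\circ$, the set $\inte\Lambda^\circ$ is nonempty and stable under adding elements of $-\R^m_+$. By Lemma~\ref{lem_island} it misses $R$, hence also $S$, and so
$$
\inte\Lambda^\circ\subset N\cap E_P .
$$
Together with \eqref{eq_trap} this gives \eqref{eq_polar}. It also shows that $(-1,\ldots,-1)\in(\conv R)\setminus S$. Thus $S$ is not convex, and both (i) and (ii) fail.

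If $S$ is convex and $S\ne\R^m$, then the cone $S$ lies in a half-space $\{y:\lambda^\top y\ge0\}$ with $\lambda\ne0$. Such an inclusion holds exactly when $\lambda\ge0$ and $A(\lambda)\succeq0$. Hence exactly one of (i) and (ii) holds when $S$ is convex.

Finally, let $k=2$ in case (iii), and let $H$ be the convex set \eqref{eq_cap}. By \eqref{eq_trap}, $N\subset H$. For each $Q\in\cG_\Lambda$, Lemma~\ref{lem_island} gives $-\R^m_+\subset\overline{E_Q}$, whence $E_Q-\R^m_+\subset E_Q$. So $H-\R^m_+\subset H$. Since $H$ misses $R$, it misses $S$. Therefore $N=H$.
\end{proof}

\begin{corollary}\label{cor_dich}
For any three real or four Hermitian quadratic forms, the upper image is convex or has a convex complement.
\end{corollary}

The first example below deforms the one in \cite{TH}. The other two show that case (iii) is not a degenerate one, and that the number of forms in Corollary~\ref{cor_dich} cannot be increased.

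\begin{example}\label{ex_hesse}
For $t\ge0$ consider the forms
$$
f_1=tx_1^2+2x_2x_3,\qquad f_2=tx_2^2+2x_3x_1,\qquad f_3=tx_3^2+2x_1x_2
$$
on $\R^3$. The determinant of $A(\lambda)$ is
$$
p_t(\lambda)=(t^3+2)\lambda_1\lambda_2\lambda_3-t(\lambda_1^3+\lambda_2^3+\lambda_3^3),
$$
and $A(1,1,1)$ has eigenvalues $t+2,\,t-1,\,t-1$. Thus (i) holds for $t\ge1$. For $0\le t<1$ we have $(1,1,1)\in\Omega$. On $\R^3_+$ the trace of $A(\lambda)$ is nonnegative, so $p_t>0$ on $\Omega\cap\R^3_+$. On the boundary of the orthant, $p_t\le0$. Hence the component $\Lambda_t$ of $\Omega$ through $(1,1,1)$ lies in $\R^3_+$, and $N$ is convex with closure $\Lambda_t^\circ$.
\end{example}

\begin{example}
Let $n\ge k$. Choose a linear isomorphism $L:\R^m\to\Sy^k$ such that all nonzero $\lambda$ with $L(\lambda)\succeq0$ lie in $\inte\R^m_+$, and put
$$
A(\lambda):=(-L(\lambda))\oplus(\lambda_1+\cdots+\lambda_m)I_{n-k}.
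$$
This matrix has $k$ negative eigenvalues at $L^{-1}(I_k)$. At every unit vector of $\partial\R^m_+$ it has at least $n-k+1$ positive eigenvalues. Both properties survive small perturbations, so (iii) holds on an open set of data, over either field.
\end{example}

\begin{example}
Append the zero form to a system in case (iii) with $k=2$. The new upper image $S\times\R_+$ is not convex. Its complement is not convex either, since it contains $(y,1)$ and $(-y,-1)$ for $y\in N$, but not the origin.
\end{example}

\section{Shape of the Complement}

From now on $k=2$. Restricting the forms to the orthogonal complement of $\bigcap_i\ker A_i$ changes neither $R$ nor $\Omega$. The hypothesis on the kernel in the next theorem is therefore harmless.

\begin{theorem}\label{thm_hyp}
Let $\Lambda$ be an island of three real or four Hermitian forms with $\bigcap_i\ker A_i=\{0\}$. Then $p(\lambda):=\det A(\lambda)$ is hyperbolic with hyperbolicity cone $\Lambda$, and $\nu(A(\lambda))=2$ on $\Lambda$. In particular, $p>0$ on $\Lambda$.
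\end{theorem}

\begin{proof}
We let all matrices act on $\C^n$. Fix $y\in\inte\Lambda^\circ$, $e\in\Lambda$ and $a\in\R^m\setminus\R e$. By \eqref{eq_c}, the line
$$
\{\lambda\in\operatorname{span}(e,a):\ \lambda^\top y=e^\top y\}
$$
meets $\Lambda$ in a bounded set. So $e$ lies strictly between two points $\lambda^+,\lambda^-\in\partial\Lambda$ of this line, and these points span the same plane as $e$ and $a$. Put $M_\pm:=A(\lambda^\pm)$. Then $\nu(M_\pm)\le1$, and subadditivity gives $\nu(A(e))=2$.

We claim that there is no $z\in\C^n$ such that
\begin{equation}\label{eq_bad}
z^*M_+z=z^*M_-z=0\qquad\text{and}\qquad \C M_+z=\C M_-z\ne\{0\}.
\end{equation}
Otherwise, by (P3), $M_+$ and $M_-$ would be positive semidefinite on a common hyperplane. So would $A(e)$, contrary to $\nu(A(e))=2$.

Suppose that $A(e)z=0$ with $z\ne0$, and let $P$ be an $A(e)$-negative plane. If $z^*A(a)z\ne0$, a Schur complement shows that $P\oplus\C z$ is $A(e+ta)$-negative for small $t$ of suitable sign. This is impossible, since $\nu=2$ throughout $\Lambda$. Hence $z^*M_\pm z=0$. Moreover, $A(e)z=0$ says that $M_+z$ is a negative multiple of $M_-z$. By the claim both vectors vanish, so $A(a)z=0$. As $a$ was arbitrary, $z$ lies in the common kernel, a contradiction. Thus $p(e)\ne0$.

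Next suppose that $A(\tau e-a)z=0$ with $\tau\notin\R$ and $z\ne0$. From $\tau\,z^*A(e)z=z^*A(a)z$ we see that both real numbers $z^*A(e)z$ and $z^*A(a)z$ vanish. For real $(\alpha,\beta)\ne(0,0)$ we have
$$
A(\alpha a+\beta e)z=(\alpha\tau+\beta)A(e)z\ne0 .
$$
Hence \eqref{eq_bad} holds, which is impossible. So $p$ is hyperbolic with respect to $e$.

Finally, $p=0$ on $\partial\Lambda$, because $\nu$ is not locally constant there. Therefore $\Lambda$ is a component of $\{p\ne0\}$.
\end{proof}

It follows that islands are convex when $k=2$. An open convex cone is determined by its polar, so by \eqref{eq_polar} \emph{the component in condition \textnormal{(iii)} is unique}.

We now prove a converse to Theorem~\ref{thm_hyp} over $\R$. The following lemma will supply the compactness.

\begin{lemma}\label{lem_limit}
Let $C$ be a pencil with $C_1^2+C_2^2+C_3^2=I$. If $\nu(C(\lambda))\le1$ on a nonempty open set, then $\det C\not\equiv0$.
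\end{lemma}

\begin{proof}
Suppose that $\det C\equiv0$. Choose $e$ in the open set at which the rank of the pencil is maximal, and let $Z:=\ker C(e)\ne\{0\}$. With respect to $Z^\perp\oplus Z$, write
$$
C(e+ta)=\begin{pmatrix}J+tG_a&tL_a\\ tL_a^\top&tD_a\end{pmatrix},
$$
where $J$ is invertible and $\nu(J)\le1$. By maximality of the rank, $tD_a-t^2L_a^\top(J+tG_a)^{-1}L_a=0$ for small $t$. Hence $D_a=0$ and $L_a^\top J^{-1}L_a=0$ for all $a$.

Thus the values of the bilinear map $(a,z)\mapsto C(a)z$ on $\R^3\times Z$ lie in $Z^\perp$ and are isotropic for $J^{-1}$. A subspace of isotropic vectors has dimension at most one. So the map has rank at most one whenever one of its arguments is fixed.

It follows that all its values lie on one line. Indeed, suppose that $C(a)z$ and $C(a')z'$ were independent. Each of $C(a)z'$ and $C(a')z$ would be a multiple of both, hence zero. Then $C(a+a')$ would have rank at least two on $Z$.

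Take a unit vector $z\in Z$. There is a unit vector $w\in Z^\perp$ with $C_iz=c_iw$ for $i=1,2,3$, and $\sum_ic_i^2=1$. Since $z^\top C_iw=c_i$ and $\sum_i\|C_iw\|^2=1$, we must have $C_iw=c_iz$. Now $C(e)z=0$ gives $c^\top e=0$, and hence $C(e)w=0$. This contradicts $w\in Z^\perp$.
\end{proof}

\begin{proposition}\label{prop_real}
Let $p$ be a hyperbolic ternary form of degree $n\ge3$, positive on its hyperbolicity cone $\Lambda$. If $\overline\Lambda$ contains no line, then there is an $n\times n$ pencil $A$ with $\det A=p$ for which $\Lambda$ is an island.
\end{proposition}

\begin{proof}
Fix $e\in\Lambda$. Let $q$ be a form of degree $n$, hyperbolic with respect to $e$, with $q(e)>0$ and hyperbolicity cone $\Lambda_q$. Denote by $\mathcal M(q)$ the set of $n\times n$ pencils satisfying
$$
\det A=q,\qquad \nu(A(e))=2,\qquad \nu(A(\lambda))\le1\quad\text{for all }\lambda\in\partial\Lambda_q .
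$$
For such a pencil, $\Lambda_q$ is a component of $\Omega$. Since $\inte\Lambda^\circ\ne\emptyset$, it suffices to show that $\mathcal M(p)\ne\emptyset$.

\medskip
We first find forms $q_j\to p$ with $\mathcal M(q_j)\ne\emptyset$. By (R3), $p$ is a limit of strictly hyperbolic forms $q$ that define nonsingular curves.

If $n=3$, such a curve has two real components, and its hyperbolicity cones are the two opposite cones over the interior of its oval. As $t$ runs over $(0,1)$, the number $(t^3+2)/t$ runs over $(3,\infty)$. By (R5) and Theorem~\ref{thm_hyp}, a linear change of $\lambda$ takes $(q,\Lambda_q)$ to the pair $(p_t,\Lambda_t)$ of Example~\ref{ex_hesse}. Hence $\mathcal M(q)\ne\emptyset$.

If $n\ge4$, count the negative roots of $t\mapsto q(te-\lambda)$, and then replace the value $0$ by $2$ and the value $n$ by $n-2$. The resulting function $\iota$ equals $2$ on $\Lambda_q$ and $1$ just outside it, and it satisfies the hypotheses of (R4). Applying (R4) and rescaling the pencil, we get $\mathcal M(\tilde q)\ne\emptyset$ for forms $\tilde q$ arbitrarily close to $q$.

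\medskip
We now pass to the limit, using the norm minimization of Kempf and Ness \cite{KN}. The set $\mathcal M(q_j)$ is closed and invariant under congruence by $SL_n(\R)$. Let $A^j\in\mathcal M(q_j)$ minimize $\sum_i\|A_i\|^2$. Differentiating along $\exp(tD)A^j_i\exp(tD)$, with $D$ symmetric and $\tr D=0$, gives $\langle D,\sum_i(A^j_i)^2\rangle=0$. Therefore
$$
\sum_{i=1}^3(A_i^j)^2=\rho_j^2I\qquad\text{for some }\rho_j>0.
$$
Every $\lambda\in\partial\Lambda$ is a limit of points of $\partial\Lambda_{q_j}$, namely of $\lambda-t_je$, where $t_j$ is the smallest root of $q_j(te-\lambda)$. Hence any limit of positive multiples of the $A^j$ has at most one negative eigenvalue at each point of $\partial\Lambda$.

Suppose that $(\rho_j)$ is unbounded. Along a subsequence, $\rho_j\to\infty$ and $A^j/\rho_j$ converges to a pencil $C$ with $\sum_iC_i^2=I$ and $\det C\equiv0$. By Lemma~\ref{lem_limit}, $\nu(C(\lambda))\ge2$ at some point of $\Lambda$. Since $\nu(C(\lambda))\le1$ on $\partial\Lambda$, the pencil $C$ has an island inside $\Lambda$. The $C_i$ have no common kernel, so Theorem~\ref{thm_hyp} gives $\det C\not\equiv0$, a contradiction.

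Thus $(A^j)$ is bounded. Since $p(e)\ne0$, each of its limit points belongs to $\mathcal M(p)$.
\end{proof}

We can now list the complements of all nonconvex upper images of real triples, up to closure.

\begin{theorem}\label{thm_mirror}
Let $n\ge3$. For a set $K\subset\R^3$ the following are equivalent:
\begin{enumerate}
\item[(a)] $K=-\overline N$ for a triple of quadratic forms on $\R^n$ with nonconvex upper image;
\item[(b)] $K$ is the joint range of a definite triple of quadratic forms on $\R^n$, and $K\supset\R^3_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ be the pencil of a definite triple on $\R^n$, and put $\Lambda_B:=\{\lambda:B(\lambda)\succ0\}$. The functional $\lambda$ is nonnegative on the joint range exactly when $\lambda\in\overline{\Lambda_B}$. By (R2) and the bipolar theorem, the joint range equals $-\Lambda_B^\circ$.

Assume (a). By Theorem~\ref{thm_main}, $K=-\Lambda^\circ\supset\R^3_+$ for an island $\Lambda\subset\R^3_+$. After removing the common kernel, Theorem~\ref{thm_hyp} and (R1) give a pencil $B$ of size at most $n$ with $\Lambda_B=\Lambda$. Appending diagonal entries $\lambda_1+\lambda_2+\lambda_3$ brings the size to $n$ without changing $\Lambda_B$. This proves (b).

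Assume (b), with pencil $B$. Then $\Lambda_B\subset\R^3_+$, and $\Lambda_B$ is a hyperbolicity cone of $\det B$. By Proposition~\ref{prop_real} it is an island of some $n\times n$ pencil. Now (a) follows from Theorem~\ref{thm_main}.
\end{proof}

For instance, diagonal triples in (b) show that every pointed polyhedral cone with $n$ extreme rays that contains $-\R^3_+$ occurs as $\overline N$ for three forms in $n$ variables.

\begin{example}\label{ex_mirror}
In Example~\ref{ex_hesse}, let $0<t<1$ and define $s>1$ by $st(s+t)=2$. Then $p_s/s=p_t/t$, and the pencil with parameter $s$ is positive definite at $(1,1,1)$. So the cone $-\overline N$ for the parameter $t$ is the joint range for the parameter $s$.
\end{example}

\section{Applications}

In this section $m=3$ over $\R$ and $m=4$ over $\C$. The theorem of the alternative in \cite{TH} assumes one of the two conditions that make $S$ convex. We can now drop that assumption.

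\begin{theorem}\label{thm_alt}
Let $y\in\R^m$. The system $f_i(x)<y_i$, $i=1,\ldots,m$, has no solution if and only if one of the following mutually exclusive conditions holds:
\begin{enumerate}
\item[(A)] $\lambda^\top y\le0$ for \emph{some} $\lambda\in\R^m_+\setminus\{0\}$ with $A(\lambda)\succeq0$;
\item[(B)] $\Omega$ has a component $\Lambda\subset\R^m_+$, and $\lambda^\top y\le0$ for \emph{all} $\lambda\in\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
The system is solvable exactly when $y\in R+\inte\R^m_+=\inte S$. If $S$ is convex, then (B) fails by Theorem~\ref{thm_main}, and separation shows that $y\notin\inte S$ is equivalent to (A). If $S$ is not convex, then (A) fails, and $\R^m\setminus\inte S=\overline N=\Lambda^\circ$.
\end{proof}

Because Theorem~\ref{thm_alt} has no hypothesis, it passes to inhomogeneous functions.

\begin{corollary}
Let $g_i(x)=\binom{x}{1}^{*}Q_i\binom{x}{1}$, $i=1,\ldots,m$, with arbitrary $Q_i\in\Sy^{n+1}$. Then $\max_ig_i(x)\ge0$ for all $x\in\F^n$ if and only if either $Q(\lambda)\succeq0$ for some nonzero $\lambda\ge0$, or the set $\{\lambda:\nu(Q(\lambda))\ge2\}$ has a connected component contained in $\R^m_+$.
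\end{corollary}

\begin{proof}
The solutions of $z^*Q_iz<0$, $i=1,\ldots,m$, form an open set invariant under nonzero scalars. If it is nonempty, it contains a vector with last coordinate $1$. Apply Theorem~\ref{thm_alt} with $y=0$.
\end{proof}

Chen and Yuan \cite{CY} showed that if the maximum of three real forms is nonnegative, then some convex combination of them has at most one negative eigenvalue. That condition is necessary but not sufficient. It follows from the exact criterion above, by taking a nonzero boundary point of the component in the second case.

\medskip
We turn to the value function
$$
\psi(a):=\inf\{f_m(x):\ f_i(x)\le a_i,\ i<m\},\qquad a\in\R^{m-1},
$$
which is shown in \cite{TH} to be convex for real triples with $A_3\succeq0$. As usual, a function with values in $[-\infty,+\infty]$ is convex if its strict epigraph is convex, and concave if its negative is convex.

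\begin{proposition}
The function $\psi$ is convex in cases \textnormal{(i)} and \textnormal{(ii)} of Theorem~\ref{thm_main}, and concave in case \textnormal{(iii)}. In case \textnormal{(iii)}, for every $a\in\R^{m-1}$,
\begin{equation}\label{eq_dual}
\inf\{f_m(x):\ f_i(x)<a_i,\ i<m\}=\inf\{-\mu^\top a:\ (\mu,1)\in\Lambda\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $D:=\{(0,\ldots,0,t):t>0\}$. Then
$$
\{(a,c):c>\psi(a)\}=S+D,\qquad \{(a,c):c<\psi(a)\}=N-D,
$$
so the first assertion follows from Theorem~\ref{thm_main}. By Theorem~\ref{thm_alt}, the left side of \eqref{eq_dual} is less than $c$ if and only if $\lambda^\top(a,c)>0$ for some $\lambda\in\Lambda$. Since $\Lambda\subset\inte\R^m_+$, we may scale $\lambda$ to $(\mu,1)$. The condition then says that the right side is less than $c$.
\end{proof}

The Lagrangian dual maximizes $-\mu^\top a$ over the $\mu\ge0$ with $A(\mu,1)\succeq0$, and in case (iii) it is infeasible. Formula \eqref{eq_dual} recovers the exact value by \emph{minimizing} the same function over a slice of the island. This is a convex problem by Theorem~\ref{thm_hyp}. Over $\R$, by (R1), it is a semidefinite program of size at most $n$. In Example~\ref{ex_mirror}, for instance, $(1,1,c)\in\Lambda_t$ exactly when $t<c<s$. Symmetry and convexity then give
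$$
\inf\{f_3(x):\ f_1(x)<-1,\ f_2(x)<-1\}=2/s,
$$
whereas the standard semidefinite relaxation has the value $-\infty$.

\section{Concluding remarks}

A nonconvex upper image of three real or four Hermitian forms is the complement of a convex cone, and the closure of that cone is determined by the sign of the second smallest eigenvalue of $A(\lambda)$. For real triples we have found all the closed cones that occur.

We leave two questions open. For $k\ge3$, Theorem~\ref{thm_main} shows in case (iii) that the interior and the closure of $N$ are convex, but we do not know whether $N$ itself is. For four Hermitian forms, we do not know which hyperbolicity cones in $\R^4$ are islands.

\end{document}
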